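\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}

\title{Transferable Graph Neural Networks on Sparse Graphs\\ using Graphon and Information Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) is transferable when one set of weights serves graphs of every size. We ask what such networks can compute when the average degree stays bounded, so that the limit object is a random tree. We prove a sampling theorem for random signals on arbitrary locally finite trees. If the mutual information between the two sides of each edge tends to zero as a growing ball around that edge is erased, then a ReLU GNN with random features reproduces the local statistics of the signal to any accuracy. We deduce that on sparse graphs generated by any graphon, every model of bounded average sensitivity is matched by a single transferable GNN, even if the model is retrained on each graph. We also show that GNNs reach the reconstruction threshold of every Markov signal, and that they match all constant-depth local quantum circuits. One consequence is a linear-time algorithm that properly $q$-colors random graphs of average degree up to $q(\log q+\log\log q+1-\log 2-o(1))$.
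\end{abstract}

\paragraph{Key words:} graphon, graph neural network, transferability, sparse random graph, factor of i.i.d., reconstruction threshold, average sensitivity

\section{Introduction}

Graph neural networks (GNNs) compute by repeatedly exchanging information along edges. Their weights are not tied to a vertex set, so a network designed for one graph can be run on another. It is called \emph{transferable} if its performance survives this change of graph.

Graphons are the standard tool for proving transferability on dense graphs \cite{RCR,Levie}. Neuman and Bramburger \cite{NB} gave the theory a constructive side. They identified a class of signals, the Fourier bandlimited ones, and turned a sampling theorem for this class into a network that reproduces a given signal on all large graphs generated by a suitably regular graphon. They left sparse graphs as an open direction. Convergence and generalization results are available for logarithmic degrees \cite{KBV} and through sparse graph limits \cite{LJ,AGL,LW}. At bounded average degree, however, two basic questions remain. Which signals can a transferable network reproduce? And how much is lost by using one network for all graphs, rather than a model fitted to the graph at hand?

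At bounded degree the graphs converge locally to a random tree, and a signal becomes a random labeling of that tree. GNNs with random features are then the local algorithms, or factors of i.i.d., studied in probability \cite{Lyons}. They have real limitations: for large degrees they find independent sets of only about half the maximum size \cite{GS,RV}. Positive results have mostly been obtained one model at a time. Statistical physics locates the onset of clustering in a random constraint problem at the reconstruction threshold of an associated tree process \cite{KMRSZ}, and this threshold agrees to leading order with the reach of known algorithms \cite{ACO}. We know of no earlier general algorithm that reaches it. The entropy criteria of \cite{BBS} show that many Markov signals exist on random regular graphs, but they do not produce those signals.

We give one condition that addresses both questions. A signal is \emph{decoupled} if the two sides of each edge carry almost no information about each other once a large ball around the edge is erased. This condition takes over the role that bandlimitedness plays in \cite{NB}. Our results are the following.
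\begin{enumerate}
\item A sampling theorem shows that every decoupled signal on a locally finite random tree is reproduced, in local distribution, by a ReLU GNN. No Markov property and no rate of decay are required.
\item For every graphon and every average degree, the resulting network transfers to all large sparse random graphs generated by the graphon.
\item Stability is equivalent to transferability. For every local objective, stable models of any architecture, decoupled signals, and transferable GNNs have the same optimal value.
\end{enumerate}

The first result is in the spirit of the Friedman--Ornstein theorem that weak Bernoulli processes on $\mathbb Z$ are Bernoulli \cite{FO}. The closest work we know on trees is that of Nam, Sly and Zhang \cite{NSZ}, who realized the free Ising model as a factor of i.i.d.\ at large degree, within a constant factor of its reconstruction threshold. Finitely dependent processes are factors of i.i.d.\ on transitive amenable graphs \cite{Spinka}, and Lyons asked about trees \cite{Lyons}. Those statements concern exact factors. Ours concerns approximation in local distribution, which is what determines the value of a local objective.

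The proof borrows three ideas. We insert edges gradually and resample near each new edge, as in Efthymiou's sampling algorithm \cite{Eft}. We measure errors by an information cost, as in communication complexity \cite{BBCR}. We avoid exceptional noise levels by averaging over them, as in the pinning lemma \cite{Mon}. The main new ingredient is a way of running a communication protocol on a tree so that errors do not spread, however many rounds it has.

Section~\ref{sec:prelim} collects definitions and two standard lemmas. Section~\ref{sec:results} states the main results, with applications in Subsection~\ref{sec:ram}. The three theorems are proved in Sections~\ref{sec:pf1}, \ref{sec:pf2} and~\ref{sec:pf3}, and Section~\ref{sec:disc} discusses what remains open. The appendices prove the standard lemmas and the corollaries.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Sigma$ is a finite set, $[N]=\{1,\dots,N\}$, and logarithms are natural. The ball of radius $r$ around a vertex $v$ is $B_r(v)$, and $X_S$ is the restriction of a labeling $X$ to a vertex set $S$. We write $H$, $I$, $\KL$ and $\TV$ for entropy, mutual information, relative entropy and total variation distance, and we use their standard properties \cite{Gray}. In particular, $I(A;B)\le\KL(\Law(A,B)\,\|\,Q)$ for every product measure $Q$. The chain rule also gives
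\begin{equation}\label{eq:mono}
I(X_{U_2};X_{V_2}\mid X_{U_1},X_{V_1})\le I(X_{U_3};X_{V_3}\mid X_{U_0},X_{V_0})
\end{equation}
whenever $U_0\subset U_1\subset U_2\subset U_3$ and $V_0\subset V_1\subset V_2\subset V_3$.

\subsection{Graph Neural Networks}

All graphs are locally finite, and each vertex $v$ has a \emph{position} $x_v\in[0,1]$. Isomorphisms preserve positions. Each vertex also receives an independent uniform \emph{seed} $\omega_v\in[0,1]$. A \emph{GNN} $\Psi$ of depth $L$ computes
\[
h_v^{0}=(x_v,\omega_v),\qquad h_v^{\ell}=\psi_\ell\Big(h_v^{\ell-1},\sum_{u\sim v}h_u^{\ell-1}\Big),\quad \ell=1,\dots,L,
\]
where each $\psi_\ell$ is a finite ReLU multilayer perceptron and $h_v^L\in\mathbb R^\Sigma$. The output $\Psi(G)_v\in\Sigma$ is the first maximal coordinate of $h_v^L$.

A \emph{random tree} $\T$ is a random tree with positions and a root $o$, with no assumption on its law. A \emph{factor} is a Borel, isomorphism-invariant rule $Y_v=F(T,\omega,v)\in\Sigma$, which may depend on the whole tree and all seeds. GNNs approximate factors.

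\begin{lemma}\label{lem:gnn}
For every random tree $\T$, factor $Y$, $r\in\mathbb N$ and $\varepsilon>0$, there is a GNN whose output equals $Y$ on $B_r(o)$ with probability at least $1-\varepsilon$.
\end{lemma}

\subsection{Graphons and sparse graphs}

\paragraph{Generating sparse graphs.} A \emph{graphon} is a symmetric Borel function $W:[0,1]^2\to[0,1]$. Fix $d>0$. For $n\ge\max\{d,2\}$, the graph $G_n$ on $[n]$ has independent uniform positions. Given these, each pair $ij$ is an edge independently with probability $dW(x_i,x_j)/n$ \cite{BJR}. The choice $W\equiv1$ gives the Erd\H{o}s--R\'enyi graph $G(n,d/n)$.

\paragraph{The limit tree.} The root of the random tree $\T_{W,d}$ has a uniform position. The children of a vertex at position $x$ form a Poisson process on $[0,1]$ of intensity $dW(x,y)\,\mathrm dy$.

\begin{lemma}\label{lem:local}
For every $L$, the balls of radius $L$ around two given vertices of $G_n$ can be coupled with the balls around the roots of two independent copies of $\T_{W,d}$, so that they agree with probability at least $1-C_{d,L}/n$.
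\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\paragraph{Scores.} An \emph{$r$-local score} $\phi$ is a Borel function, with values in $[0,1]$, of the isomorphism class of a rooted ball of radius $r$ with positions and labels in $\Sigma$. For a labeling $Y$ of $G_n$ we set
\[
\phi(G_n,Y):=\frac1n\sum_{v=1}^n\phi\big(B_r(v),Y_{B_r(v)}\big).
\]
Examples are the accuracy with which $Y_v$ predicts a graphon signal $f(x_v)$, and the fraction of vertices at which a local constraint holds.

\subsection{Decoupled signals}\label{sec:signals}

A \emph{signal} $\nu$ assigns to each tree $T$ a law $\nu_T$ on $\Sigma^{V(T)}$, in a Borel way that commutes with isomorphisms. On a random tree $\T$ we write $X\sim\nu_\T$ and $\phi(\nu):=\E\,\phi(B_r(o),X_{B_r(o)})$.

Removing an edge $e=uv$ splits $V(T)$ into two \emph{sides} $V^u\ni u$ and $V^v\ni v$. For $R\in\mathbb N$, the \emph{block} of $e$ is $\Lambda_e:=B_R(u)\cup B_R(v)$. With $T$ fixed and $X\sim\nu_T$, put
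\[
\iota_e(R):=I\big(X_{V^u\setminus\Lambda_e};X_{V^v\setminus\Lambda_e}\big).
\]

\begin{definition}
A signal is \emph{decoupled} on $\T$ if, almost surely, $\iota_e(R)\to0$ as $R\to\infty$ for every edge $e$ of $\T$.
\end{definition}

Since $\Lambda_e$ is finite, a decoupled signal satisfies, for large $R$,
\begin{equation}\label{eq:finite}
I(X_{V^u};X_{V^v})\le\iota_e(R)+|\Lambda_e|\log|\Sigma|<\infty.
\end{equation}
We will use two families of examples.

\paragraph{Finitely dependent signals.} Suppose the labels on any two sets at distance more than $p$ are independent. Then $\iota_e(p)=0$. The output of a GNN is of this kind.

\paragraph{Markov signals without reconstruction.} A signal is \emph{Markov} if the two sides of every edge $uv$ are conditionally independent given $X_u$. It has \emph{no reconstruction} if $I(X_u;X_{V\setminus B_R(u)})\to0$ for every $u$. For a Markov signal, data processing bounds $\iota_e(R)$ by this quantity. Hence Markov signals without reconstruction are decoupled.

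\subsection{Stable models}

A \emph{model} is a sequence of measurable randomized maps $\Phi_n$ that send a graph on $[n]$, with its positions, to a labeling in $\Sigma^n$. No locality, symmetry or efficiency is assumed, and the maps for different $n$ may be unrelated. For instance, $\Phi_n(G)$ may be obtained by training a network on $G$ itself.

Let $\mathcal W$ be the least expected Hamming distance over all couplings of two random labelings. The following is the average sensitivity of Varma and Yoshida \cite{VY}, adapted to $G_n$.

\begin{definition}
A model is \emph{stable} if
\[
\sup_n\ \frac1n\,\E\sum_{e\in E(G_n)}\mathcal W\big(\Phi_n(G_n),\Phi_n(G_n-e)\big)<\infty,
\]
where $\mathcal W$ is computed with $G_n$ fixed.
\end{definition}

Thus deleting a typical edge changes boundedly many labels on average. The changes may occur anywhere, and a different coupling may be used for each edge.

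\section{Main Results}\label{sec:results}

We state three theorems and then draw their consequences. The proofs follow in later sections.

\subsection{A local sampling theorem}

\begin{theorem}\label{thm:sampling}
Let $\T$ be a random tree and let $\nu$ be decoupled on $\T$. For every $r\in\mathbb N$ and $\varepsilon>0$ there is a GNN $\Psi$ such that
\[
\E\,\TV\Big(\Law\big(\Psi(\T)_{B_r(o)}\mid\T\big),\ \Law\big(X_{B_r(o)}\mid\T\big)\Big)\le\varepsilon .
\]
\end{theorem}

Outputs of GNNs are themselves decoupled. The theorem therefore gives a characterization: a signal can be approximated by GNNs in this sense if and only if it can be approximated by decoupled signals.

\subsection{GNN transferability on sparse graphs}

\begin{theorem}\label{thm:transfer}
Let $W$ be a graphon, let $d>0$, and let $\nu$ be decoupled on $\T_{W,d}$. For every $r\in\mathbb N$ and $\varepsilon>0$ there are a GNN $\Psi$ and a constant $C$ such that, for all $n$ and all $r$-local scores $\phi$,
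\[
\E\,\big|\phi(G_n,\Psi(G_n))-\phi(\nu)\big|\le\varepsilon+\frac{C}{\sqrt n}.
\]
\end{theorem}

\subsection{Stability and transferability}

\begin{theorem}\label{thm:stable}
For every graphon $W$, every $d>0$ and every local score $\phi$,
\[
\sup_{(\Phi_n)\ \mathrm{stable}}\ \limsup_{n\to\infty}\E\,\phi(G_n,\Phi_n(G_n))
=\sup_{\nu\ \mathrm{decoupled}}\phi(\nu)
=\sup_{\Psi\ \mathrm{GNN}}\ \lim_{n\to\infty}\E\,\phi(G_n,\Psi(G_n)).
\]
\end{theorem}

\subsection{Ramifications of the results}\label{sec:ram}

The corollaries below are proved in Appendix~\ref{app:cor}.

\begin{enumerate}
\item Theorem~\ref{thm:stable} shows that a user who requires stability loses nothing by also requiring transferability. Global attention, spectral features and retraining on the target graph can beat all fixed GNNs by a constant margin only if the resulting sensitivity is unbounded.

\item GNNs reproduce every Markov signal throughout its non-reconstruction regime. This cannot be improved in general. The free Ising model on the $\Delta$-regular tree with edge correlation $\theta$ has no reconstruction when $(\Delta-1)\theta^2\le1$ \cite{BRZ}. When $(\Delta-1)\theta^2>1$, its correlations $\theta^k$ eventually exceed in absolute value the bound $(k+1)(\Delta-1)^{-k/2}$ that all factors obey \cite{BSV}. Known non-reconstruction bounds now become algorithms.

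\begin{corollary}[Coloring]\label{cor:color}
Fix $\gamma>0$. For all large $q$ and all
\[
d\le q(\log q+\log\log q+1-\log2-\gamma),
\]
there is a randomized linear-time algorithm that properly $q$-colors $G(n,d/n)$ with probability tending to one.
\end{corollary}

\begin{corollary}[Independent sets]\label{cor:ind}
Fix $\gamma\in(0,1)$. For all large $\Delta$, a local algorithm finds, in every $\Delta$-regular graph of sufficiently large girth, an independent set of expected density at least $(\log\Delta+(1-\gamma)\log\log\Delta)/\Delta$.
\end{corollary}

The earlier asymptotic guarantees known to us are $d\le q\log q-O(q)$ for coloring \cite{AM} and density $(\log\Delta+O(1))/\Delta$ for independent sets \cite{LaW}. The leading term in Corollary~\ref{cor:ind} is optimal for local algorithms \cite{RV}.

\item Consider a quantum circuit with one qudit per vertex and a product initial state. It has $p$ layers, each made of commuting gates on the edges and gates on the vertices, and it ends by measuring every qudit. We call it \emph{local} if each state and gate is determined, in an isomorphism-invariant way, by the positions involved. The quantum approximate optimization algorithm \cite{FGG} is an example.

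\begin{corollary}[Quantum circuits]\label{cor:quantum}
For every local quantum circuit of fixed depth, every local score and every $\varepsilon>0$, there is a GNN whose expected score on $G_n$ is within $\varepsilon$ of that of the circuit for all large $n$. The same holds on $\Delta$-regular graphs of sufficiently large girth, with constant positions.
\end{corollary}

A related conclusion was reached in \cite{CHM} for a class of constraint problems in the limit of large degree. Here the degree and the score are arbitrary. The GNN may be much deeper than the circuit.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:sampling}}\label{sec:pf1}

Each vertex will hold a private \emph{view}, which is a sample of the signal on the whole tree. Edges are opened a few at a time, and neighbors exchange coordinates of their views until they agree. We first show that such an exchange can be carried out whenever its information cost is small. We then design the exchange and bound its cost.

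\subsection{Running a script on a tree}

\begin{definition}
A \emph{script} on a tree consists of a linearly ordered set of \emph{slots} and a law $P_v$ for each vertex $v$. Each slot holds an element of $\Sigma$. It is either a \emph{message} from a vertex to a neighbor, or an \emph{output} of one vertex. We require the following.
\begin{enumerate}
\item[(S1)] Each vertex takes part in finitely many slots. There is no infinite decreasing sequence of slots in which consecutive slots share a vertex.
\item[(S2)] $P_v$ is a law for the values of the slots at $v$. For each edge $e=uv$, the laws $P_u$ and $P_v$ induce the same law $\pi_e$ on the messages along $e$.
\end{enumerate}
\end{definition}

For a message $M$ from $u$ to $v$, let $\tau_M$ be the list of earlier messages along $uv$, in both directions. Let $h_M$ be the list of all earlier values at $v$. With entropies computed under $P_v$, define the \emph{costs}
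\begin{equation}\label{eq:cost}
c_{u\to v}:=\sum_{M\text{ from }u\text{ to }v}\big[H(M\mid\tau_M)-H(M\mid h_M)\big],\qquad c_v:=\sum_{u\sim v}c_{u\to v}.
\end{equation}

\begin{lemma}\label{lem:run}
Given a script, each vertex $v$ has a rule for computing its outgoing messages and outputs from $P_v$, a private seed and the earlier values at $v$, with the following property. When all vertices follow their rules with independent seeds, the law $\widehat P_v$ of the values at $v$ satisfies
\[
\TV(\widehat P_v,P_v)\le2c_v^{1/4}.
\]
\end{lemma}

The bound involves neither the number of slots nor the cost at any other vertex.

\begin{proof}
We first study one vertex $v$ in the \emph{star experiment}. In this experiment each incoming message on an edge $e$ is drawn afresh from the conditional law under $\pi_e$, given the earlier messages on $e$.

Let $Q_v$ be the law of the values at $v$ in the star experiment if $v$ fills its own slots using the conditional laws of $P_v$. Conditional laws on null events are taken to be uniform. By the chain rule, $\KL(P_v\|Q_v)=c_v$. For an initial segment $h$ of values at $v$, write $P_v(h)$ and $Q_v(h)$ for its probabilities.

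\emph{The rule.} Put $\theta:=\max\{0,1-c_v^{1/4}\}$. Initially $v$ is \emph{active} with probability $\theta$. It becomes inactive for good as soon as its history $h$ satisfies $P_v(h)<\theta Q_v(h)$. While active, it fills its slots using the conditional laws of $P_v$. Doing so leaves the ratio $P_v/Q_v$ unchanged, so $v$ can become inactive only on receiving a message. The probability of producing $h$ and still being active is
\begin{equation}\label{eq:dom}
a(h)=\theta Q_v(h)\,\mathbf 1\{P_v\ge\theta Q_v\text{ on every initial segment of }h\}\le P_v(h).
\end{equation}

It remains to say what an inactive vertex does. Its outputs are a fixed symbol. Consider a message to be sent along $e$, where the earlier messages on $e$ are $\tau$. Let $a_e(\tau,y)$ be the sum of $a(h)$ over the histories that end with this message and whose values on $e$ are $(\tau,y)$. By \eqref{eq:dom} we have $a_e(\tau,y)\le\pi_e(\tau,y)$. An inactive vertex sends $y$ with probability proportional to
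\[
\pi_e(\tau,y)-a_e(\tau,y).
\]

With this rule, the messages on each edge $e$ have \emph{exactly} the law $\pi_e$ in the star experiment. We check this by induction along the slots of $e$. Incoming messages preserve the property by definition. For an outgoing message, the induction hypothesis shows that the probability of seeing $\tau$ and being inactive is
\[
\pi_e(\tau)-\sum_y a_e(\tau,y)=\sum_y\big[\pi_e(\tau,y)-a_e(\tau,y)\big].
\]
The active and inactive cases therefore give $(\tau,y)$ total probability $\pi_e(\tau,y)$.

\emph{The error in the star experiment.} Both $P_v$ and the law produced by the rule dominate $a$. Their distance is thus at most the probability of ending inactive. The cases $c_v=0$ and $c_v\ge1$ are immediate, so assume $0<c_v<1$. Let $\mathcal A$ be the event that $P_v<\theta Q_v$ on some initial segment. Splitting $\mathcal A$ at the first such segment gives $P_v(\mathcal A)\le\theta Q_v(\mathcal A)$. By Pinsker's inequality,
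\[
(1-\theta)Q_v(\mathcal A)\le\TV(P_v,Q_v)\le\sqrt{c_v}.
\]
The probability of ending inactive is at most $1-\theta+Q_v(\mathcal A)\le2c_v^{1/4}$.

\emph{The run on the tree.} By (S1) and K\"onig's lemma, every slot is determined by finitely many seeds, and we may argue by induction over slots. We claim the following for each message $M$ from $u$ to $v$ along $e$: given the earlier messages $\tau$ on $e$ and all seeds in $V^v$, the law of $M$ is $\pi_e(\cdot\mid\tau)$.

Assume the claim for all earlier messages received by $u$. Just before $u$ receives a message along an edge, its history is a function of the seeds on its own side of that edge and the earlier messages on that edge. So the process at $u$, up to and including $M$, is distributed as in the star experiment. In particular, the law of $M$ given $\tau$ is $\pi_e(\cdot\mid\tau)$.

The event that the earlier messages on $e$ equal $\tau$ is the intersection of two events. One says that $V^u$ sends its part of $\tau$ when fed the other part, and it depends only on the seeds in $V^u$. The other is the same statement for $V^v$. Hence the seeds on the two sides are independent given $\tau$. Since $M$ is a function of $\tau$ and the seeds in $V^u$, the claim follows.

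Every vertex therefore sees exactly its star experiment, which proves the lemma.
\end{proof}

\subsection{The script}\label{sec:script}

Fix a tree $T$ on which $\iota_e(R)\to0$ for every edge. The construction has integer parameters $R,\kappa,K\ge1$ and $k\in\{0,\dots,K-1\}$. Put $N:=\kappa K$. All blocks have radius $R$.

\paragraph{Auxiliary randomness.} Split each seed into three independent uniform variables $\omega_v^1,\omega_v^2,\omega_v^3$. The first is kept for Lemma~\ref{lem:run}. The second defines a linear order on the vertices, namely the lexicographic order of the pairs $(|B_2(v)|,\omega_v^2)$. The third gives each edge $e=uv$ the mark $\zeta_e:=\omega_u^3+\omega_v^3\bmod1$ and the \emph{class} $\lceil N\zeta_e\rceil\in[N]$. On a tree these marks are independent and uniform. The script is defined conditionally on the order and the classes.

\paragraph{Stages and steps.} For an edge set $D$, let $\Lambda(D):=\bigcup_{f\in D}\Lambda_f$, and let $C_v(D)$ be the component of $v$ in $T-D$. Let $D_*$ be the set of edges of class at most $k$. For $j>k$, let $D_j$ consist of $D_*$ and the edges of class $j$.

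There are stages $j=k+1,\dots,N$, each with two steps, and we number the steps $t=1,\dots,m$. In step $t$, the vertex $v$ has a \emph{retained set} $S_t(v)$ and a \emph{target set} $A_t(v)$:
\[
\begin{array}{lll}
\text{first step of stage }j:& S_t(v)=C_v(D_j)\setminus\Lambda(D_j),& A_t(v)=C_v(D_*)\setminus\Lambda(D_j);\\[3pt]
\text{second step of stage }j:& S_t(v)=C_v(D_*)\setminus\Lambda(D_j),& A_t(v)=C_v(D_*)\setminus\Lambda(D_*).
\end{array}
\]
Note that $S_t(v)\subset A_t(v)$, and that $S_t(v)\subset A_{t-1}(v)$ for $t\ge2$.

The views of $v$ form a Markov chain $X^0,\dots,X^m$ in $\Sigma^{V(T)}$. The first has law $\nu_T$. The view $X^t$ agrees with $X^{t-1}$ on $S_t(v)$, and its other coordinates are resampled from $\nu_T$ conditionally on these values. Every view has law $\nu_T$. The views serve only to define the law $P_v$.

Edges of $D_*$ carry no messages. An edge $e=uv$ of class $j>k$ \emph{opens} at the first step of stage $j$, which we denote by $t_e$. Since $e$ belongs to no $D_{j'}$ with $j'\ne j$,
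\begin{equation}\label{eq:agree}
A_t(u)=A_t(v)\ \text{ for }t\ge t_e,\qquad S_t(u)=S_t(v)\ \text{ for }t>t_e.
\end{equation}

\paragraph{Slots.} In each step, every vertex $w$ has a \emph{source} $z_t(w)$, from which the coordinate $X^t_w$ spreads. If $t$ is the second step of stage $j$ and $w\in\Lambda(D_j)\setminus\Lambda(D_*)$, the source is the least vertex that is an endpoint of an edge $f$ of class $j$ with $w\in\Lambda_f$. In all other cases $z_t(w)=w$. The source is always within distance $R+1$ of $w$.

Let $e=uv$ and $t\ge t_e$. The edge has a finite radius $r_t(e)$, chosen below. It carries one message for each $w\in A_t(v)$ whose source is within distance $r_t(e)$ of $e$. The sender is the endpoint on the side of the source. The \emph{round} of the message is the distance from the source to the sender. Under both $P_u$ and $P_v$, its value is the coordinate $X_w^t$ of the respective view. Finally, each vertex $v$ has one output, whose value under $P_v$ is $X_v^m$.

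Messages are ordered lexicographically by step, round, sender, receiver and $w$. Outputs come after all messages, in the order of their vertices.

The radii are chosen backwards in time, starting from $r_m(e):=2r+R+1$. Suppose $t>t_e$ and $r_t(e)$ has been chosen. Write $S=S_t(v)$, and let $S'\subset S$ consist of the coordinates that $e$ carries in step $t-1$. As $r_{t-1}(e)\to\infty$ we have $S'\uparrow S$. By martingale convergence, we may take $r_{t-1}(e)$ to be the least integer for which
\begin{equation}\label{eq:radius}
H(X_J\mid X_{S'})\le H(X_J\mid X_S)+N^{-2},
\end{equation}
where $J$ is either of the two finite sets of coordinates that $e$ carries in one direction in step $t$.

\paragraph{The script conditions.} By \eqref{eq:agree}, the chain $(X^t)_{t\ge t_e}$ has the same law for both endpoints of $e$. This gives (S2).

Each vertex has finitely many slots. Suppose there were an infinite decreasing sequence as in (S1). Its step, its round, and the size $b$ of the ball of radius two around the sender would eventually be constant. We would obtain infinitely many distinct senders with decreasing $\omega^2$, consecutive ones being within distance two. From a given vertex there are at most $b^\ell$ candidate sequences of length $\ell$, and each is decreasing with probability $1/\ell!$. So (S1) holds almost surely.

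\subsection{The cost of the script}

Fix an edge $e=uv$ outside $D_*$. In a step $t\ge t_e$, split $A_t(v)$ into $A^u$ and $A^v$ according to the side of $e$ that contains the source, and write $S=S_t(v)$.

\begin{proposition}\label{prop:step}
Step $t_e$ contributes at most $\iota_e(R)$ to $c_{u\to v}$. Each step $t>t_e$ contributes at most
\[
I(X_{A^u};X_{A^v}\mid X_S)+N^{-2}.
\]
\end{proposition}

\begin{proof}
Let $M_1,\dots,M_p$ be the messages from $u$ to $v$ in step $t$, in order, and let $J\subset A^u$ be their set of coordinates. We claim that under $P_v$ the history $h_{M_i}$ is a function of
\[
X^0,\dots,X^{t-1},\quad X^t_{A^v},\quad M_1,\dots,M_{i-1}.
\]
The only values to check are coordinates $w\in A^u$ that $v$ sends to other neighbors in step $t$. Such a message has round $\operatorname{dist}(z_t(w),u)+1$. If it precedes $M_i$, then $\operatorname{dist}(z_t(w),u)$ is strictly less than the round of $M_i$, which is at most $r_t(e)$. So $X^t_w$ is among $M_1,\dots,M_{i-1}$, as claimed.

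Given $X_S^t=X_S^{t-1}$, the view $X^t$ is independent of the earlier views. The chain rule now gives
\begin{equation}\label{eq:lower}
\sum_{i=1}^pH(M_i\mid h_{M_i})\ge H(X_J\mid X_S,X_{A^v}).
\end{equation}
If $t>t_e$, then $\tau_{M_i}$ contains $M_1,\dots,M_{i-1}$ and $X^{t-1}_{S'}=X^t_{S'}$. By \eqref{eq:radius},
\[
\sum_{i=1}^pH(M_i\mid\tau_{M_i})\le H(X_J\mid X_S)+N^{-2}.
\]
Subtracting \eqref{eq:lower} proves the second statement.

If $t=t_e$, the last sum is at most $H(X_J)$. In this step every vertex is its own source and $e\in D_j$. Hence $J\subset V^u\setminus\Lambda_e$ and $S\subset A^v\subset V^v\setminus\Lambda_e$. The contribution is at most $I(X_J;X_{A^v})\le\iota_e(R)$.
\end{proof}

There are about $N$ stages, so a typical stage must cost $o(1/N)$. The next lemma provides this for most values of $k$. Its proof is given in Subsection~\ref{sec:diag}.

\begin{lemma}\label{lem:diag}
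Let $\mathsf L,\mathsf R$ be random elements of standard Borel spaces with $I(\mathsf L;\mathsf R)<\infty$. Let $\mathsf L_0,\dots,\mathsf L_K$ be functions of $\mathsf L$ such that each is a function of the next, and let $\mathsf R_0,\dots,\mathsf R_K$ be such a chain for $\mathsf R$. Put
\[
\gamma_k:=I(\mathsf L_{k+1};\mathsf R_{k+1}\mid\mathsf L_k,\mathsf R_k).
\]
Then $K^{-1}\sum_{k=0}^{K-1}\sqrt{K\gamma_k}\to0$ as $K\to\infty$, uniformly over the choice of the two chains.
\end{lemma}

\begin{proposition}\label{prop:total}
Let $k$ be uniform on $\{0,\dots,K-1\}$ and independent of the seeds. For every edge $e=uv$ of $T$ there is $b_e<\infty$, depending only on $T$, $e$ and $R$, such that
\[
\limsup_{K\to\infty}\E\min\{1,c_{u\to v}\}\le\iota_e(R)+\frac{b_e}{\kappa}.
\]
\end{proposition}

\begin{proof}
Call an edge \emph{near} if its block meets both sides of $e$, and \emph{far} otherwise. The edge $e$ is near, and there are finitely many near edges. Let $b_e$ be the number of edges whose block meets the block of a near edge. Let $\mathcal E$ be the event that these $b_e$ edges have distinct classes, all greater than $k$. Then
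\begin{equation}\label{eq:bad}
\mathbb P(\mathcal E^c)\le b_e/\kappa+b_e^2/N.
\end{equation}

For $\mathcal J\subset[N]$, let $F^v_{\mathcal J}$ be the set of far edges inside $V^v$ whose class is in $\mathcal J$. Put
\[
U^v_{\mathcal J}:=\big(V^v\cap C_v(F^v_{\mathcal J})\big)\setminus\Lambda(F^v_{\mathcal J}),
\]
and define $U^u_{\mathcal J}$ likewise. We abbreviate $U^v_k:=U^v_{[k]}$ and $U^v_{k,j}:=U^v_{[k]\cup\{j\}}$. On $\mathcal E$, we bound the information term in Proposition~\ref{prop:step} for each step $t>t_e$. Let $j$ be its stage. There are two cases.

\emph{No near edge has class $j$.} Every vertex of $A_t(v)$ then lies on the same side of $e$ as its source. In either step of the stage,
\[
U^v_{k,j}\subset S\cap A^v\subset A^v\subset U^v_k,
\]
and the same holds on the side of $u$. By \eqref{eq:mono}, the information term is at most
\[
\Gamma_j:=I\big(X_{U^u_k};X_{U^v_k}\mid X_{U^u_{k,j}},X_{U^v_{k,j}}\big).
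\]
Define $Z_1:=\sum_{j>k}\Gamma_j$, whether or not $\mathcal E$ occurs. The classes are exchangeable, so for fixed $k$ all the $\Gamma_j$ have the same mean as $\Gamma_{k+1}$.

Let $\mathsf L$ consist of $X_{V^u}$ and the marks $\zeta_f$ of the edges inside $V^u$, where $X\sim\nu_T$ is independent of the marks. Define $\mathsf R$ likewise. This pair does not depend on $K$, and it has finite mutual information by \eqref{eq:finite}. Let $\mathsf L_i$ consist of the same marks and $X_{U^u_{K-i}}$, and define $\mathsf R_i$ likewise. Then $\E[\Gamma_{k+1}\mid k]=\gamma_{K-k-1}$. By Jensen's inequality and Lemma~\ref{lem:diag},
\begin{equation}\label{eq:Z1}
\E\sqrt{Z_1}\le\frac1K\sum_{i=0}^{K-1}\sqrt{\kappa K\gamma_i}\longrightarrow0\qquad(K\to\infty).
\end{equation}

\emph{A near edge $f$ has class $j$.} On $\mathcal E$, all other edges of class $j$ are far and have blocks disjoint from $\Lambda_f$. The information term is symmetric in $u$ and $v$, so we may suppose that the least endpoint of $f$ lies in $V^u$. In the first step, $\Lambda_f$ is disjoint from the target set. In the second, all vertices of the target set in $\Lambda_f$ have their source in $V^u$. In either step,
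\[
A^u\subset V^u\cup\Lambda_f,\qquad U^v_{k,j}\setminus\Lambda_f\subset S\cap A^v\subset A^v\subset U^v_k\setminus\Lambda_f.
\]
By \eqref{eq:mono}, the information term is at most
\begin{equation}\label{eq:near}
I\big(X_{V^u\cup\Lambda_f};X_{U^v_k\setminus\Lambda_f}\mid X_{U^v_{k,j}\setminus\Lambda_f}\big).
\end{equation}
The class $j$ of $f$ is independent of the classes of the far edges. Given $k$ and $j>k$, the mean of \eqref{eq:near} is therefore $g(k)-g(k+1)$, where
\[
0\le g(i):=\E\,I\big(X_{V^u\cup\Lambda_f};X_{U^v_i\setminus\Lambda_f}\big)\le I(X_{V^u};X_{V^v})+|\Lambda_f|\log|\Sigma|.
\]
For $j\le k$, \eqref{eq:near} vanishes. Let $Z_2$ be the sum of \eqref{eq:near} over all near edges $f$ and both orientations of $e$, with $j$ the class of $f$. Averaging over $k$ telescopes, so $\E Z_2=O(1/K)$.

There are two steps per stage and at most $2N$ steps in all. On $\mathcal E$, Proposition~\ref{prop:step} thus gives
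\[
c_{u\to v}\le\iota_e(R)+2Z_1+2Z_2+2/N.
\]
Both $Z_1$ and $Z_2$ tend to zero in probability, and \eqref{eq:bad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Run the script of Subsection~\ref{sec:script} using Lemma~\ref{lem:run}, and let $Y_v$ be the output of $v$. Every choice in the construction is Borel and commutes with isomorphisms. So for fixed $R,\kappa,K,k$, the labeling $Y$ is a factor. Where the construction is undefined, we let $Y$ be constant.

Condition on $\T=T$, the order and the classes. Suppose that $\Lambda(D_*)$ misses $B_r(o)$. Then $B_r(o)\subset A_m(v)$ for all $v\in B_r(o)$. By the choice of $r_m(e)$, every edge inside $B_r(o)$ carries every coordinate of $B_r(o)$ in step $m$.

Suppose also that, for each $v\in B_r(o)$, the values at $v$ lie in the support of $P_v$. Then all slots at $v$ that represent the same coordinate of $X^m$ hold the same value. Following the path from $w\in B_r(o)$ to $o$, we see that $Y_w$ equals the value of coordinate $w$ at $o$. Under $P_o$, these values have the law of $X_{B_r(o)}$. The conditional law of $Y_{B_r(o)}$ is therefore within total variation distance
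\begin{equation}\label{eq:final}
2\sum_{v\in B_r(o)}\TV(\widehat P_v,P_v)\le4\sum_{v\in B_r(o)}\min\{1,c_v\}^{1/4}
\end{equation}
of the law of $X_{B_r(o)}$.

Average over the order, the classes and a uniform $k$. Let $K\to\infty$, then $\kappa\to\infty$, and then $R\to\infty$. Each edge lies in $D_*$ with probability at most $1/\kappa$, so the probability that $\Lambda(D_*)$ meets $B_r(o)$ tends to zero. The mean of \eqref{eq:final} tends to zero by Proposition~\ref{prop:total}. This holds for almost every $T$. Since $\TV\le1$, the reverse Fatou lemma gives the same conclusion after averaging over $\T$.

Hence some fixed $R,\kappa,K,k$ yield a factor with mean error at most $\varepsilon/2$. Lemma~\ref{lem:gnn} replaces it by a GNN at a further cost of $\varepsilon/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:diag}}\label{sec:diag}

Let $P$ be the law of $(\mathsf L,\mathsf R)$, let $P^\otimes$ be the product of its marginals, and let $\rho:=\mathrm dP/\mathrm dP^\otimes$. Fix $\eta>0$. Mutual information is the supremum of its values over finite partitions. So there are finite-valued functions $\alpha$ of $\mathsf L$ and $\beta$ of $\mathsf R$ with $I(\alpha;\beta)\ge I(\mathsf L;\mathsf R)-\eta$. On values of positive probability, set
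\[
c(a,b):=e^{-\eta}\frac{P(\alpha=a,\beta=b)}{P(\alpha=a)P(\beta=b)}+1-e^{-\eta}.
\]
Then $P':=c(\alpha,\beta)P^\otimes$ is a probability measure, and $\KL(P\|P')\le2\eta$.

Extend $c$ to a bilinear form. On pairs of probability vectors it lies between two positive constants. Let $p_k$ be the conditional law of $\alpha$ given $\mathsf L_k$, and let $q_k$ be that of $\beta$ given $\mathsf R_k$. These are martingales. Write $\delta p=p_{k+1}-p_k$ and $\delta q=q_{k+1}-q_k$, and put
\[
s_k:=\E\big[|\delta p|^2\mid\mathsf L_k\big],\qquad w_k:=\E\big[|\delta q|^2\mid\mathsf R_k\big].
\]
Probability vectors have Euclidean norm at most one, so $\E[\sum_{i\ge k}s_i\mid\mathsf L_k]\le1$. It follows that
\begin{equation}\label{eq:qv}
s_k\le1,\qquad \E\sum_ks_k\le1,\qquad \E\Big(\sum_ks_k\Big)^2\le2\,\E\sum_ks_k\sum_{i\ge k}s_i\le2.
\end{equation}
The same bounds hold for $w_k$.

Let $P_k$, $P'_k$ and $P_k^\otimes$ be the conditional laws of $(\mathsf L_{k+1},\mathsf R_{k+1})$ given $(\mathsf L_k,\mathsf R_k)$ under the three measures. Let $Q_k$ be the product of the marginals of $P'_k$. With respect to $P^\otimes_k$, the measures $P'_k$ and $Q_k$ have densities
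\[
\frac{c(p_{k+1},q_{k+1})}{c(p_k,q_k)}\qquad\text{and}\qquad\frac{c(p_{k+1},q_k)\,c(p_k,q_{k+1})}{c(p_k,q_k)^2}.
\]
Their difference is
\[
\frac{c(\delta p,\delta q)\,c(p_k,q_k)-c(\delta p,q_k)\,c(p_k,\delta q)}{c(p_k,q_k)^2}.
\]
Hence the chi-square divergence satisfies $\chi^2(P'_k\|Q_k)\le Cs_kw_k$, where $C>0$ depends only on $c$.

The Donsker--Varadhan inequality, applied to $\log(\mathrm dP_k'/\mathrm dQ_k)$, gives
\[
\KL(P_k\|Q_k)\le2\,\KL(P_k\|P'_k)+\log\big(1+\chi^2(P'_k\|Q_k)\big).
\]
Since $Q_k$ is a product measure, we obtain for every $M>0$
\begin{align*}
\gamma_k&\le2\,\E_P\KL(P_k\|P'_k)+C\,\E_P[s_kw_k]\\
&\le2\,\E_P\KL(P_k\|P'_k)+C\,\E_P[s_k\mathbf 1_{\{\rho>M\}}]+CM\,\E s_k\,\E w_k.
\end{align*}
By the chain rule, the first terms sum to at most $4\eta$. By \eqref{eq:qv} and the Cauchy--Schwarz inequality, the second terms sum to at most $C\sqrt{2P(\rho>M)}$. This is at most $\eta$ for some $M$ that depends on neither $K$ nor the chains. A last use of the Cauchy--Schwarz inequality gives
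\[
\frac1K\sum_{k=0}^{K-1}\sqrt{K\gamma_k}\le\sqrt{5\eta}+\sqrt{CM/K}.
\]
Let $K\to\infty$ and then $\eta\to0$. \qed

\section{Proof of Theorem~\ref{thm:transfer}}\label{sec:pf2}

Let $\Psi$ be the network given by Theorem~\ref{thm:sampling} for $\T_{W,d}$, and let $L$ be its depth. Its expected score $\phi_\infty$ at the root of $\T_{W,d}$ satisfies $|\phi_\infty-\phi(\nu)|\le\varepsilon$.

The summand of $\phi(G_n,\Psi(G_n))$ at $v$ lies in $[0,1]$. It is a function of $B_{L+r}(v)$ and the seeds in that ball. By Lemma~\ref{lem:local}, each summand has mean $\phi_\infty+O(1/n)$, and distinct summands have covariance $O(1/n)$. The implied constants depend only on $d$ and $L+r$. Thus
\[
\E\big|\phi(G_n,\Psi(G_n))-\phi_\infty\big|^2=O(1/n),
\]
and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{sec:pf3}

The argument of Section~\ref{sec:pf2} shows that the expected score of every GNN converges. By Theorem~\ref{thm:transfer}, the second supremum is at most the third.

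A GNN of depth $L$ is a stable model. With the seeds held fixed, deleting an edge affects only the outputs within distance $L$ of it. Counting paths shows that the expected number of edges within distance $L$ of a vertex is at most $d+\dots+d^{L+1}$. So the third supremum is at most the first.

It remains to bound the score of a stable model $(\Phi_n)$ by that of decoupled signals. We pass to a local limit, and then show that the limit becomes decoupled after a small amount of noise is added.

\paragraph{The limit signal.} For a labeled finite graph, let $\mu(G,Y)$ be the law of the labeled component of a uniform root. We regard it as a measure on the Polish space of rooted graphs with marks in $[0,1]\times\Sigma$ \cite{AL}. Put $\mu_n:=\mu(G_n,\Phi_n(G_n))$.

By Lemma~\ref{lem:local} and the finiteness of $\Sigma$, the random measures $\mu_n$ are tight. Choose a subsequence along which the expected score tends to its upper limit and $\mu_n$ converges in distribution to a random measure $\mu$. By the same lemma, the unlabeled marginal of $\mu$ is almost surely the law of $\T_{W,d}$.

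The unlabeled balls around one or two uniform roots converge in total variation. Lusin's theorem therefore lets us pass to the limit with bounded local test functions that are merely Borel in the positions. In particular, the expected score tends to $\E\int\phi\,\mathrm d\mu$.

We use two facts from \cite{AL}. A weak limit of uniformly rooted finite graphs is unimodular, which means that the measure obtained by summing over the neighbors $o'$ of the root is invariant under exchanging $o$ and $o'$. Also, a property that holds almost surely at the root of a unimodular graph holds almost surely at every vertex.

Positions are almost surely distinct, so the limit tree has no nontrivial automorphisms. Under $\mu$, consider the conditional law of the labels given the rooted tree. By the first fact, it is almost surely unchanged when the root moves to a neighbor. By the second, it does not depend on the root at all. It thus defines a signal $\nu^\mu$, with $\phi(\nu^\mu)=\int\phi\,\mathrm d\mu$.

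\paragraph{Deleting an edge.} Let $\bar d:=d\iint W$. If $\bar d=0$, the tree has no edges and every signal is decoupled. So assume $\bar d>0$.

Choose a uniform ordered pair $i\ne j$, and let $(G^+,i,j)$ be $(G_n,i,j)$ conditioned on $ij$ being an edge. Put $G^-:=G^+-ij$. Couple $Y^+\sim\Phi_n(G^+)$ and $Y^-\sim\Phi_n(G^-)$ optimally. The graph $G_n$ has $(n-1)\bar d/2$ edges on average, so stability gives a constant $s$ with
\begin{equation}\label{eq:ham}
\E\,\#\{w:Y_w^+\ne Y_w^-\}\le s\qquad\text{for all }n.
\end{equation}

For fixed $L$, the largest ball of radius $L$ has size $o(n)$ in probability. Indeed, a ball of size $\delta n$ forces $\sum_w|B_{2L}(w)|\ge\delta^2n^2$, whereas this sum has mean $O(n)$. Together with \eqref{eq:ham}, this shows that $\mu(G^+,Y^+)$ and $\mu(G^-,Y^-)$ are asymptotically equal. Along a further subsequence, these measures and the doubly labeled graph $(G^+,i,j,Y^+,Y^-)$ converge jointly. Denote the limit by
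\[
(\mu,\ \mu,\ (T,u,v,X^+,X^-)),\qquad e:=uv.
\]
Here $T$ is a tree, and the limit has three properties.

\begin{enumerate}
\item[(a)] \emph{The measure $\mu$ has the law found above. Given $\mu$, the law of $(T,u,v,X^+)$ is obtained from $\mu$ by summing over the neighbors of the root and dividing by $\bar d$.} For bounded continuous $g$, the definition of $G^+$ gives
\[
\E\,g\big(\mu(G^+,Y^+),G^+,i,j,Y^+\big)=\frac{n}{(n-1)\bar d}\,\E\int\sum_{o'\sim o}g(\mu_n,G,o,o',Y)\,\mathrm d\mu_n(G,o,Y).
\]
Degrees are uniformly integrable, so this identity passes to the limit. The mean degree under $\mu$ equals $\bar d$ almost surely, and (a) follows. In particular, $X^+\sim\nu_T^\mu$ given $(\mu,T,u,v)$.

\item[(b)] \emph{Given $(\mu,T,u,v)$, the restrictions of $X^-$ to the two sides of $e$ are independent.} The law of $(G^-,i,j)$ is within $O(1/n)$ in total variation of the law of $(G_n,i,j)$ reweighted by $W(x_i,x_j)/\iint W$. Given $\mu$, the two sides labeled by $X^-$ therefore have the law $\mu\otimes\mu$ reweighted by $W(x_u,x_v)/\iint W$. This weight does not involve the labels, and (b) follows.

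\item[(c)] \emph{We have $\E\,\#\{w:X_w^+\ne X_w^-\}\le s$.} This follows from \eqref{eq:ham}, by applying Fatou's lemma in each ball around $e$ and letting the radius grow.
\end{enumerate}

\paragraph{Adding noise.} Fix $\eta\in(0,1)$. Independently at each vertex, replace the label by a uniform symbol with probability $\eta$. This turns $X^\pm$ into $\widetilde X^\pm$ and $\nu^\mu$ into a signal $\nu^{\mu,\eta}$.

The noisy versions of two fixed labelings are product measures. Each site where the labelings differ contributes at most $\log(|\Sigma|/\eta)$ to their relative entropy. Condition on $(\mu,T,u,v)$. By (b), the law of $\widetilde X^-$ is a product across $e$. By joint convexity of relative entropy, the quantity $\iota_e(R)$ for the signal $\nu^{\mu,\eta}$ satisfies
\begin{align*}
\iota_e(R)&\le\KL\Big(\Law\big(\widetilde X^+_{V\setminus\Lambda_e}\big)\,\Big\|\,\Law\big(\widetilde X^-_{V\setminus\Lambda_e}\big)\Big)\\
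&\le\log\frac{|\Sigma|}{\eta}\ \E\big[\#\{w\notin\Lambda_e:X_w^+\ne X_w^-\}\ \big|\ \mu,T,u,v\big].
\end{align*}
By (c), the right side tends to zero almost surely as $R\to\infty$. By (a), for almost every $\mu$ this holds at every edge incident to the root. By unimodularity it holds at every edge. So $\nu^{\mu,\eta}$ is decoupled for almost every $\mu$.

The noise changes the score by at most $\eta\,\E|B_r(o)|$. Therefore
\[
\limsup_{n\to\infty}\E\,\phi(G_n,\Phi_n(G_n))=\E\,\phi(\nu^\mu)\le\sup_{\nu\ \mathrm{decoupled}}\phi(\nu)+\eta\,\E|B_r(o)|.
\]
Letting $\eta\to0$ completes the proof. \qed

\section{Discussion}\label{sec:disc}

On sparse graphs generated by a graphon, transferable GNNs, stable models and decoupled signals achieve the same values of every local objective. A network with a given performance can thus be shown to exist by checking a decay of information on a tree, without designing an algorithm.

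The results have limits. The proof gives no useful bound on the depth or width of the network, so the constants in the running time of Corollary~\ref{cor:color} may be very large. Bounds in terms of the decay of $\iota_e(R)$ would be valuable, as would conditions under which training finds such a network. The approximation holds in local distribution only, and we do not know whether every decoupled signal is exactly a factor.

Theorem~\ref{thm:stable} assumes bounded sensitivity, and it would be interesting to know how fast the sensitivity may grow before its conclusion fails. Finally, Lemma~\ref{lem:run} uses the fact that every edge separates the limit graph. Sparse graphs with many short cycles will need a different argument.

\appendix

\section{Proofs of Lemmas~\ref{lem:gnn} and~\ref{lem:local}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gnn}]
We use the usual simulation of color refinement by sum aggregation \cite{XHLJ}. Choose $b$ with $\mathbb P(|B_r(o)|>b)\le\varepsilon/2$, and consider the finite measure
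\[
\lambda:=\E\Big[\mathbf 1\{|B_r(o)|\le b\}\sum_{v\in B_r(o)}\delta_{(\T,\omega,v)}\Big].
\]
It suffices to compute the factor $F$ outside a set of $\lambda$-measure $\varepsilon/2$.

Round positions and seeds to dyadic intervals of length $2^{-L}$. Call the isomorphism class of a rounded ball its \emph{type}. As $L\to\infty$, the types of the balls of radius $L$ generate the Borel $\sigma$-field. So for large $L$, outside a set of small measure, $F$ is a function of this type. After discarding another set of small measure, only finitely many types occur, and the inputs in the ball lie in fixed compact subsets of their dyadic cells.

A ReLU perceptron maps these compact sets to the indicator vectors of their cells. On a tree, the type of $B_{\ell+1}(v)$ is determined by the type of $B_\ell(v)$ and the multiset of types of $B_\ell(u)$ for $u\sim v$. Indeed, the two sides of each edge $uv$ are recovered one level at a time, by removing from the ball around one endpoint a copy of the branch at the other.

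The sum of the neighbors' indicator vectors encodes this multiset, and a ReLU perceptron can interpolate any function on a finite set. So $L$ further layers compute the type of $B_L(v)$, and a last layer computes the output.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix a pair of rooted trees of depth at most $L$, with positions and with $m$ vertices in total. Let $\lambda\le dm$ be the sum of $d\int W(x_w,y)\,\mathrm dy$ over the vertices $w$ of depth less than $L$. For two independent copies of $\T_{W,d}$, this pair has density $e^{-\lambda}\prod dW(x_w,x_{w'})$, where the product is over its edges.

In $G_n$ the same product appears, with $e^{-\lambda}$ replaced by three factors. When $(1+d)^2m^2<n$, they are bounded as follows. The choice of distinct vertices contributes at least $1-m^2/n$. The absence of further edges among them contributes at least $1-dm^2/n$. The absence of further neighbors contributes at least $(1-\lambda/n)^n\ge e^{-\lambda}(1-\lambda^2/n)$.

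The ratio of the two densities is thus always at least $1-(1+d)^2m^2/n$. The total variation distance is at most $(1+d)^2\,\E m^2/n$, and $\E m^2$ is bounded in terms of $d$ and $L$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:color}, \ref{cor:ind} and~\ref{cor:quantum}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:color}]
The broadcast coloring of a tree gives one vertex a uniform color, and gives each child a uniform color different from that of its parent. Its law does not depend on the starting vertex. Sly \cite{Sly} proved that with $q'$ colors it has no reconstruction on the $\Delta$-ary tree when
\[
\Delta\le q'(\log q'+\log\log q'+1-\log2-o(1)).
\]
Let $d_0$ be the upper bound on $d$ in the statement. Put $q':=q-3$ and $\Delta:=\lceil d_0+\gamma q/2\rceil$. Sly's condition then holds for large $q$.

On $\T_{1,d}$, give the label $*$ to each vertex of degree greater than $\Delta$. Color the components of the remaining forest independently by broadcasting with $q'$ colors. Each component, rooted anywhere, is a subtree of the $\Delta$-ary tree. So this Markov signal has no reconstruction and is decoupled.

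Call a vertex \emph{bad} if it has the label $*$ or shares its label with a neighbor. In the signal, the root is bad only if its degree exceeds $\Delta$. By the Poisson tail bound, this has probability at most $\exp(-c\gamma^2q/\log q)$ for an absolute constant $c>0$. For large $q$ this is less than $1/(100d_0^3)$.

Apply Theorem~\ref{thm:sampling} with $r=1$ and $\varepsilon=1/(100d_0^3)$. By the variance bound in Section~\ref{sec:pf2}, the resulting GNN leaves at most $n/(30d_0^3)$ bad vertices in $G(n,d/n)$, with probability tending to one.

For $s\le n/(30d_0^3)$, the expected number of sets of $s$ vertices that span at least $3s/2$ edges is at most
\[
\Big(\frac{en}{s}\Big)^s\Big(\frac{eds}{3n}\Big)^{3s/2}=\Big[e\Big(\frac{ed}{3}\Big)^{3/2}\sqrt{\frac sn}\,\Big]^s\le2^{-s}.
\]
For fixed $s$ this expression tends to zero, so its sum over $s$ does too. With probability tending to one, every nonempty set of bad vertices therefore contains a vertex with at most two neighbors in the set. Removing such vertices one by one, and coloring in reverse order, properly colors the bad vertices with the three unused colors. This procedure and the GNN both take a number of operations linear in the size of the graph.
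\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ind}]
Put $\alpha:=(\log\Delta+(1-\gamma/2)\log\log\Delta)/\Delta$. On the $\Delta$-regular tree, consider the stationary Markov signal of density $\alpha$ in which the child of an occupied vertex is empty, and the child of an empty vertex is occupied with probability $\alpha/(1-\alpha)$. This is the invariant hard-core measure with fugacity
\[
\lambda=\frac{\alpha}{1-\alpha}\Big(\frac{1-\alpha}{1-2\alpha}\Big)^{\Delta}=(1+o(1))(\log\Delta)^{2-\gamma/2}.
\]
By \cite{BST}, there is no reconstruction when $\lambda<(\log2-o(1))\log^2\Delta/(2\log\log\Delta)$. This holds for large $\Delta$.

Apply Theorem~\ref{thm:sampling} with $r=1$, and discard each occupied vertex that has an occupied neighbor. If the girth is large compared with the depth of the network, each vertex is kept with probability at least $\alpha-\varepsilon$. A small enough $\varepsilon$ gives the claim.
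\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
Conjugating an observable by one layer enlarges its support by distance at most one. Hence the law of the outcomes on a finite set is determined by the neighborhood of radius $p$ of that set. Since the initial state is a product, outcomes on sets at distance greater than $2p$ are independent. The circuit thus defines a finitely dependent signal $\nu$ on every tree.

By Lemma~\ref{lem:local}, its expected score on $G_n$ tends to $\phi(\nu)$, and Theorem~\ref{thm:transfer} applies. On regular graphs of large girth, the circuit and the network both behave locally as they do on the regular tree, and Theorem~\ref{thm:sampling} applies.
\end{proof}

\end{document}
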